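\documentclass[12pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}

\theoremstyle{plain} \newtheorem{thm}{Theorem}
\theoremstyle{remark} \newtheorem*{rem}{Remark}

\title{An averaging proof that Perron Rank tends to HodgeRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tran proved that for a square matrix with positive entries, the $k$-th root of
the principal eigenvector of the $k$-th Hadamard power converges, up to scale,
to the vector of row geometric means as $k \to 0$. We give a proof in a few
lines which needs no perturbation theory. It reads the eigenvector equation as
a weighted average, and the only fact it takes from matrix theory is that a
positive matrix has a positive eigenvector.
\end{abstract}
\maketitle

Fix an $n \times n$ matrix $X$ with positive entries, and for real $k$ write
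$X^{(k)} := [X_{ij}^k]$. By Perron's theorem \cite[Chapter 8]{HJ}, a square
matrix with positive entries has, up to scale, exactly one eigenvector with
positive coordinates, and the corresponding eigenvalue is positive. We call
these its principal eigenvector and eigenvalue, and denote the former by
$v(\cdot) \in \mathbb{PR}^{n-1}$. Powers of vectors are taken coordinate by
coordinate. The purpose of this note is to give a short proof of the following
theorem of Tran \cite[Theorem 1]{tran}, \cite{tranMOR}.

\begin{thm}\label{thm:conv}
Let $X$ be an $n \times n$ matrix with positive entries, and put
$h(X)_i := (\prod_{j=1}^n X_{ij})^{1/n}$. Then, in $\mathbb{PR}^{n-1}$,
\[ \lim_{k \to 0} v(X^{(k)})^{1/k} = h(X). \]
More precisely, let $u = u(k)$ be the principal eigenvector of $X^{(k)}$,
scaled so that its coordinates add up to the principal eigenvalue. Then
$u_i^{1/k} \to h(X)_i$ for every $i$, as $k \to 0$ from either side.
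\end{thm}

The theorem comes from pairwise ranking, where $X_{ij}$ records how strongly
item $i$ is preferred to item $j$. Scoring the items by $v(X)$ is Perron Rank,
the method of the Analytic Hierarchy Process \cite{saaty}. Scoring them by
$h(X)$ is HodgeRank \cite{crawford, JLYY}, and the exponent $k$ represents a
change of unit for $\log X$. At the opposite end, $v(X^{(k)})^{1/k}$ converges
as $k \to \infty$ to the max-times eigenvector of $X$, provided that this is
unique up to scale \cite{ABG}. In ranking one usually has $X_{ij}X_{ji} = 1$,
but Theorem \ref{thm:conv} does not require it.

The proof in \cite{tran} regards $X^{(k)}$ as a perturbation of the all-one
matrix. It applies a perturbation theorem for invariant subspaces from
\cite{SS}, derives a linear approximation of the eigenvector with a remainder
bounded in terms of operator norms, and then expands in $k$. (Our comparison is
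with the arXiv version; we have not consulted the text of \cite{tranMOR}.) A
standard alternative is to differentiate the eigenvector equation at $k = 0$.
For this one must first know that the eigenvector is differentiable there,
which rests on the perturbation theory of a simple eigenvalue \cite{GLO}.
First-order agreement of the two rankings near a consistent matrix, one of the
form $[w_i/w_j]$, also appears in the statistical literature
\cite{dejong, GR}.

Our proof avoids both the remainder estimate and the smoothness theorem. With
the scaling in Theorem \ref{thm:conv}, the eigenvalue drops out, and $u$ is a
weighted average of the columns of $X^{(k)}$ with weights proportional to $u$
itself. We use this identity twice, first to see that the weights become
uniform and then to read off the limit. Each ingredient is familiar. It is well
known that the principal eigenvector is a positive combination of the columns,
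see for instance \cite[Lemma 3]{FJ}. The last step is the classical computation
showing that power means tend to the geometric mean \cite[Chapter II]{HLP},
here with weights that depend on $k$. The closest elementary argument we know
is that of Ku{\l}akowski, Mazurek and Strada \cite[Theorem 17]{KMS}, who use
the eigenvector equation to bound the discrepancy between $v(X)$ and $h(X)$ when
$X_{ij}X_{ji} = 1$. Applied to $X^{(k)}$, their bound becomes independent of
$k$ once $k$-th roots are taken, so it does not give the limit.

For completeness we also verify Tran's description of the fibers of these
ranking methods \cite[Theorem 2]{tran}. It is stated additively. For
$A \in \R^{n \times n}$ and $s \in \R^n$, say that $s$ is a \emph{$k$-score} of
$A$ in the following cases, where $\1$ is the all-one vector:
\begin{itemize}
\item $0 < k < \infty$, and $(e^{ks_i})_i$ is a principal eigenvector of
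$[e^{kA_{ij}}]$;
\item $k = 0$, and $s$ is the vector of row means of $A$, up to adding a
multiple of $\1$;
\item $k = \infty$, and $s$ is a max-plus eigenvector of $A$, not necessarily
the only one; that is, $\max_j (A_{ij} + s_j) - s_i$ does not depend on $i$.
\end{itemize}
For $a \in \R^n$ and $0 < k < \infty$, put
\[ L_0(a) := \frac1n \sum_j a_j, \qquad
   L_k(a) := \frac1k \log \sum_j e^{ka_j}, \qquad
   L_\infty(a) := \max_j a_j. \]

\begin{thm}\label{thm:fib}
Let $k \in [0,\infty]$ and $s \in \R^n$. The real $n \times n$ matrices having
$s$ as a $k$-score are exactly those of the form
\[ [s_i - s_j] + c\,\1\1^T + B, \]
where $c \in \R$ and every row of $B$ lies in
$S(k) := \{a \in \R^n : L_k(a) = 0\}$.
\end{thm}

Both theorems are due to Tran. Our contribution is the proof of Theorem
\ref{thm:conv}, which is independent of Theorem \ref{thm:fib}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:conv}}
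Let $p = p(k)$ be the principal eigenvector of $X^{(k)}$ with
$\sum_j p_j = 1$, and let $\lambda$ be its eigenvalue. Then
$u = \lambda p = X^{(k)}p$, that is,
\begin{equation}\label{eqn:avg}
u_i = \sum_{j=1}^n p_j X_{ij}^k, \qquad
p_j = \frac{u_j}{u_1 + \dots + u_n}.
\end{equation}
Let $k \to 0$. Each $u_i$ lies between $\min_j X_{ij}^k$ and
$\max_j X_{ij}^k$, so $u_i \to 1$, and hence $p_j \to 1/n$. Using
\eqref{eqn:avg} again,
\[ \frac{u_i - 1}{k} = \sum_{j=1}^n p_j\,\frac{X_{ij}^k - 1}{k}
   \;\longrightarrow\; \frac1n \sum_{j=1}^n \log X_{ij} = \log h(X)_i. \]
Therefore $u_i^{1/k} = \big(1 + k\log h(X)_i + o(k)\big)^{1/k} \to h(X)_i$.
\qed

\begin{rem}
The same steps give a rate. Put $M := \max_{i,j} |\log X_{ij}|$, and suppose
that $k \neq 0$ and $t := |k|M \leq 1$. All implied constants below are
absolute. By \eqref{eqn:avg} we have $e^{-t} \leq u_i \leq e^t$, so
$p_j = (1 + O(t))/n$. Substituting this and
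$X_{ij}^k = 1 + k\log X_{ij} + O(t^2)$ into \eqref{eqn:avg} gives
$u_i = 1 + k \log h(X)_i + O(t^2)$. Since $\log u_i = u_i - 1 + O(t^2)$, we
obtain
\[ \frac1k \log u_i = \log h(X)_i + O(|k|M^2), \]
uniformly in $n$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:fib}}
Let $A_i$ be the $i$-th row of $A$. Then $s$ is a $k$-score of $A$ if and only
if there is a $c \in \R$ with
\begin{equation}\label{eqn:score}
L_k(A_i + s) = s_i + c \qquad \text{for all } i.
\end{equation}
Indeed, for $0 < k < \infty$ this reads
$\sum_j e^{kA_{ij}}e^{ks_j} = e^{kc}e^{ks_i}$, and a positive eigenvector of a
positive matrix is principal. For $k = 0$ it reads
$\frac1n\sum_j A_{ij} = s_i + c - L_0(s)$, and for $k = \infty$ it is the
definition. In all three cases $L_k(a + b\1) = L_k(a) + b$ for $b \in \R$. So
\eqref{eqn:score} says precisely that $L_k$ vanishes on every row of
$B := [A_{ij} + s_j - s_i - c]$. \qed

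\smallskip
For $0 < k < \infty$ this is the rescaling to a row-stochastic matrix used in
\cite{tran}. The cases $k = 0$ and $k = \infty$, treated there as limits, come
here directly from the definitions.

\end{document}
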